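# Tied Outcomes and the Worst-Case Unmeasured Confounder in Contingency Tables with Treatment Doses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an observational study with a binary treatment, the worst-case p-value of a sensitivity analysis is attained by a binary unmeasured confounder. This fails with three or more doses and a non-binary outcome, leaving a non-convex problem with one variable per subject. We ask whether the worst-case confounder ever separates two subjects who have the same outcome. For ordinal tests in $I\times J$ tables, the answer depends on the number of doses. With two doses, it can. With three doses, it never does once the sample is large enough. The exact worst-case p-value is then a maximum of linear-by-linear noncentral hypergeometric tails over $J-2$ numbers. With four or more doses, ties can be broken again, and ignoring this can turn a p-value of one half into a p-value near zero. Even then, ties are kept under weak confounding, and in large samples no outcome level carries more than $\lceil I/2\rceil$ values of the confounder.

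## 1 Introduction

### 1.1 Motivation: Worst-Case Confounders Away from the Corners

A sensitivity analysis in Rosenbaum's framework gives each of $N$ subjects an unmeasured confounder $u_s\in[0,1]$ and reports the largest p-value over $\mathbf u\in[0,1]^N$. The maximization is tractable when some maximizer is known to be binary. Rosenbaum and Krieger (1990) proved this for a binary treatment, and Zhang, Small and Heng (2024) for arbitrary doses and a binary outcome. Chiu and Kang (2025) proved it for $I\times J$ tables under the generic bias model, where the confounder acts on the treatment levels through only two distinct coefficients.

With more doses and a non-binary outcome, the maximizer can leave the corners of the cube (Zhang, Small and Heng, 2024; Chiu and Kang, 2025, Appendix E). For matched designs, Zhang and Heng (2024) therefore use an asymptotic upper bound obtained from a linear program. Chiu and Kang conjecture that the failure reflects a basic obstacle in sensitivity analysis with non-binary treatments.

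Their counterexample has a feature that they do not discuss. Its outcomes and reported maximizer are

$$(1.4,\ 1.4,\ 2.1,\ 2.1,\ 3.5,\ 4.7)\qquad\text{and}\qquad(0,\ 0,\ 0.4674,\ 0.4674,\ 0.9073,\ 1).$$

The maximizer is not binary, but subjects with tied outcomes share a value. If this were a rule, the maximization would need one variable per column of the table, however many subjects there are. Symmetry does not imply the rule, because the p-value is not concave in $\mathbf u$. Indeed, the rule is false for a binary treatment. We ask when it is true.

### 1.2 Our Contributions: When Ties Are Kept and When They Are Broken

For ordinal tests in sufficiently large samples, we obtain the following classification.

| Number of doses | Can a worst-case confounder break a tie? | Result |
|---|---|---|
| $I=2$ | Yes | Section 3.3 |
| $I=3$ | No, at any strength of confounding | Theorem 1 |
| $I\ge4$, weak confounding | No | Theorem 2(iii) |
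| $I\ge4$, in general | Yes, into at most $\lceil I/2\rceil$ values | Theorems 2(ii) and 3 |

The positive results are equalities at finite $N$, with no error term, and they cover exponentially small p-values. To our knowledge, they are the first reduction of the exact worst-case p-value to a problem of fixed dimension when neither the dose nor the outcome is binary. They require $N$ to exceed a bound that we do not make explicit, and some such bound is necessary.

Reducing a symmetric extremal problem for independent trials to a few distinct values goes back to Hoeffding (1956). His argument needs the objective to be affine in each variable, which fails here. Placing support points at the maxima of a gradient function, and counting them through zeros of exponential sums, is classical for moment problems and mixtures (Karlin and Studden, 1966; Lindsay, 1983). Our new steps are to derive the sign pattern of the gradient from the fixed margins, and to pass from the limiting problem to exact ties.

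## 2 Setup

### 2.1 Notation and Review: The Dose Model

Subject $s$ has treatment $Z_s\in\{1,\dots,I\}$ and outcome $r_s\in\{1,\dots,J\}$, where $J\ge2$. The table has counts $N_{ij}$ and margins $N_{i\cdot}$ and $N_{\cdot j}$. We call the subjects with $r_s=j$ *column $j$*. Under Fisher's sharp null, the outcomes are fixed.

Let $\phi_1<\dots<\phi_I$ be the doses and $\gamma>0$ the sensitivity parameter. Given the treatment margins, the dose model of Rosenbaum (1989) and Gastwirth, Krieger and Rosenbaum (1998) is

$$\mathbb P_{\mathbf u}(\mathbf Z=\mathbf z)\propto\exp\Big(\gamma\sum_s\phi_{z_s}u_s\Big),\qquad\mathbf u\in[0,1]^N .$$

An ordinal test statistic is $T=\sum_{i,j}w_iv_jN_{ij}$, with increasing scores $w_i$ and $v_j$. Let $T_{\max}$ be its largest value given the margins.

### 2.2 Worst-Case Unmeasured Confounder and P-value

For a threshold $c$, put

$$\alpha(\mathbf u)=\mathbb P_{\mathbf u}(T\ge c),\qquad\overline p(c)=\max_{\mathbf u\in[0,1]^N}\alpha(\mathbf u).$$

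Any maximizer is a *worst-case confounder*. We say that $\mathbf u$ *keeps ties* if $u_s=u_{s'}$ whenever $r_s=r_{s'}$.

**Condition 1.** For a fixed $\epsilon\in(0,1)$:

(a) every margin is at least $\epsilon N$, and the gaps between consecutive $\phi_i$, consecutive $w_i$ and consecutive $v_j$ lie in $[\epsilon,1/\epsilon]$;

(b) $c\le T_{\max}-\epsilon N$ and $\overline p(c)\le1-\epsilon$.

Part (b) excludes only almost perfectly sorted tables and p-values near one. Below, $N_0$ depends only on $I,J,\epsilon$ and $\gamma$. It can be chosen uniformly for $\gamma$ in a compact subset of $(0,\infty)$. All proofs are in the appendices.

## 3 The Worst-Case Unmeasured Confounder in an $I$ by $J$ Table

### 3.1 Three Doses

Let $\mathcal Y=\{\mathbf y:0=y_1\le y_2\le\dots\le y_J=1\}$.

**Theorem 1 (Worst-Case Null Distribution for Three Doses).** *Let $I=3$, let Condition 1 hold, and let $N\ge N_0$. Every worst-case confounder has the form $u_s=y_{r_s}$ with $\mathbf y\in\mathcal Y$. Consequently,*

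$$\overline p(c)=\max_{\mathbf y\in\mathcal Y}\frac{\sum_{\mathbf t:\,T(\mathbf t)\ge c}W_{\mathbf y}(\mathbf t)}{\sum_{\mathbf t}W_{\mathbf y}(\mathbf t)},\qquad W_{\mathbf y}(\mathbf t)=\prod_{i,j}\frac{e^{\gamma\phi_iy_jt_{ij}}}{t_{ij}!},\tag{1}$$

*where the sums run over tables with the observed margins.*

In words, the worst-case null distribution is the conditional distribution of the linear-by-linear association model (Agresti, 2012), with the doses as row scores and $\mathbf y$ as column scores. For a $3\times3$ table, the search is over the single number $y_2$. For $J=2$, we recover the extended hypergeometric distribution that Chiu and Kang (2025, Corollary 1) obtain for every $N$.

Condition 1(b) is not needed for testing.

**Corollary 1 (Exact Test).** *Let $I=3$, let Condition 1(a) hold, and fix $\alpha_0\in(0,1)$. For all large $N$ and every $c$, we have $\overline p(c)\le\alpha_0$ if and only if the right-hand side of (1) is at most $\alpha_0$.*

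### 3.2 Any Number of Doses

**Theorem 2 (Structure of the Worst-Case Confounder).** *Let $I\ge3$, let Condition 1 hold, and let $N\ge N_0$. Every worst-case confounder has the following properties.*

*(i) If $r_s<r_{s'}$, then $u_s\le u_{s'}$.*

*(ii) Each column contains at most $\lfloor(I-1)/2\rfloor$ distinct values in $(0,1)$, and no column contains both $0$ and $1$.*

*(iii) There is $\gamma_0=\gamma_0(I,J,\epsilon)>0$ such that, if $\gamma\le\gamma_0$, the conclusions of Theorem 1 hold.*

The ordering in (i) is familiar from arrangement-increasing arguments (Rosenbaum and Krieger, 1990; Zhang, Small and Heng, 2024). Parts (ii) and (iii) are new. By (i) and (ii), it suffices to choose how each column is divided into at most $\lceil I/2\rceil$ blocks, and then to optimize at most $J\lfloor(I-1)/2\rfloor$ real numbers.

The mechanism is as follows. Changing one confounder in column $j$ affects the p-value through a function $\psi_j$, whose zeros are those of a sum of $I$ exponentials. Breaking a tie requires three zeros, counted with multiplicity, unless the tie is broken between $0$ and $1$. The fixed margins exclude that exception when $I\ge3$, and a sum of three exponentials has at most two zeros.

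### 3.3 When Ties Are Broken

**Theorem 3 (Four or More Doses).** *Let $I\ge4$, $J=3$ and $\phi_i=i$. There are a value of $\gamma$, fixed scores, and a sequence of margins and thresholds satisfying Condition 1 with $N\to\infty$, along which $\overline p(c)\to1/2$ while $\alpha(\mathbf u)\to0$ uniformly over all $\mathbf u$ that keep ties.*

Thus the pattern in Chiu and Kang's four-dose example is not a general rule. Theorem 3 also shows that the bound of two values per column is attained for $I=4$.

Appendix D gives two further examples. With $I=2$, every binary worst-case confounder can be forced to divide a column asymptotically in half, however large $N$ is. With $I=3$ and $N=4$, breaking a tie can be strictly best, so $N_0$ cannot be removed from Theorem 1.

## 4 Extension: Treatment Levels That Share a Dose

The generic bias model has many treatment levels but two distinct coefficients. Our results cover the next cases.

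**Corollary 2 (Shared Doses).** *Allow consecutive doses to coincide in Condition 1(a), and let $L\ge3$ be the number of distinct doses. If $\overline p(c)\ge\epsilon$, then Theorem 2 holds with $L$ in place of $I$, and Theorem 1 holds when $L=3$. Corollary 1 also holds when $L=3$.*

## 5 Power of Tests in Sensitivity Analysis

Design sensitivity (Rosenbaum, 2004) has been computed with doses for binary outcomes (Zhang, Small and Heng, 2024) and for matched pairs (Heng, Chiu and Kang, 2024). Theorem 1 determines it for $3\times J$ tables.

Fix the doses and scores, and suppose that $N_{ij}/N\to P^*_{ij}>0$ in probability. Let $P(\mathbf y)$ be the unique matrix of the form $a_ib_je^{\gamma\phi_iy_j}$ with the margins of $P^*$, and put

$$M(\gamma)=\max_{\mathbf y\in\mathcal Y}\sum_{i,j}w_iv_jP_{ij}(\mathbf y).$$

**Corollary 3 (Limiting Power).** *Let $I=3$. At any fixed level, the power of the exact sensitivity analysis tends to one if $M(\gamma)<\sum w_iv_jP^*_{ij}$, and to zero if $M(\gamma)>\sum w_iv_jP^*_{ij}$.*

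## 6 Discussion and Summary

Losing the corner solution does not force a search over $N$ variables. For ordinal tests, the exact problem has a dimension that does not grow with $N$, and with three doses the worst-case confounder is a function of the outcome.

The constants $N_0$ and $\gamma_0$ come from compactness, so our results do not certify (1) for a particular small table. We have not shown that the maximization in (1) is unimodal. We also do not know whether the bound in Theorem 2(ii) is attained for $I\ge5$.

## Appendix A. Changing the Confounders of a Few Subjects

We consider a sequence of problems with $N\to\infty$ and a sequence of vectors $\mathbf u$. We pass to subsequences freely, so bounded quantities converge, and we use the same symbols for their limits. The limit of $\gamma$ is positive.

Shifting the doses or scores leaves $\mathbb P_{\mathbf u}$ unchanged and adds a constant to $T$, so take $\phi_1=w_1=v_1=0$. Let $m_i=\lim N_{i\cdot}/N$ and $n_j=\lim N_{\cdot j}/N$. Let $\nu_j$ be the weak limit of $N^{-1}\sum_{s:r_s=j}\delta_{u_s}$.

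### A.1 Independent Assignments

This subsection uses only Condition 1(a). For $\lambda\ge0$, let $Q^\lambda$ make the $Z_s$ independent with

$$Q^\lambda(Z_s=i)\propto\exp(\xi^\lambda_i+\gamma\phi_iu_s+\lambda v_{r_s}w_i).$$

Here $\xi^\lambda_I=0$, and $\xi^\lambda$ makes the expected treatment margins equal to $N_{i\cdot}$. It is the unique minimizer of the strictly convex, coercive function

$$\sum_s\log\sum_ie^{\xi_i+\gamma\phi_iu_s+\lambda v_{r_s}w_i}-\sum_iN_{i\cdot}\xi_i.$$

For bounded $\lambda$, the probabilities of two subjects differ by a bounded factor, so all probabilities are bounded away from zero. The Hessian divided by $N$ is then uniformly positive definite. Hence $\xi^\lambda$ and $d\xi^\lambda/d\lambda$ are bounded.

Conditioning $Q^\lambda$ on the margins gives $\mathbb P^\lambda\propto e^{\lambda T}\mathbb P_{\mathbf u}$. Write

$$\tau(\lambda)=\mathbb E_{Q^\lambda}T,\qquad\pi_i(x)=\frac{e^{\xi^0_i+\gamma\phi_ix}}{\sum_ke^{\xi^0_k+\gamma\phi_kx}}.$$

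We use the following classical local limit estimate.

**Lemma A.1.** *Let $S$ be a sum of between $\epsilon N/2$ and $N$ independent random coordinate vectors in $\mathbb R^I$, with all probabilities bounded below by a fixed positive constant. Let $f$ be its mass function, $D=I-1$ and $x=(t-\mathbb ES)/\sqrt N$. Let $\varphi$ be the centered normal density with covariance $\operatorname{Cov}(S)/N$, in the first $D$ coordinates. For each fixed integer vector $y$ with sum zero,*

$$N^{D/2}f(t)=\varphi(x)+o(1),\qquad N^{(D+1)/2}\{f(t+y)-f(t)\}=y\cdot\nabla\varphi(x)+o(1),$$

*uniformly in $t$ and in the probabilities. Also, $N^{D/2}f(t)\le C_Ae^{-A\|x\|_\infty}$ for every $A>0$.*

*Proof.* The characteristic function of each summand has modulus at most $e^{-c_0\|\theta\|^2}$ on $[-\pi,\pi]^D$, for some $c_0>0$. Fourier inversion, rescaling by $\sqrt N$ and dominated convergence give both expansions. The difference inserts the factor $e^{-\mathrm i\theta\cdot y}-1$.

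For the bound, tilt by $\zeta=\pm Ae_i/\sqrt N$, so that

$$f(t)=\mathbb E\{e^{\zeta\cdot(S-\mathbb ES)}\}\,e^{-\zeta\cdot(t-\mathbb ES)}f_\zeta(t).$$

The first factor is bounded by Hoeffding's lemma, and $f_\zeta=O(N^{-D/2})$ by the first expansion. ∎

Let $Y_j$ be the vector of counts in column $j$, let $X_j=(Y_j-\mathbb E_{Q^\lambda}Y_j)/\sqrt N$, and let $V_j=\lim\operatorname{Cov}_{Q^\lambda}X_j$. The columns are independent under $Q^\lambda$, and the observed margins have probability of order $N^{-D/2}$.

By Lemma A.1, under $\mathbb P^\lambda$ the array $X$ has bounded exponential moments of every order. It converges in law to independent $\mathcal N(0,V_j)$ vectors conditioned on $\sum_jX_j=0$. The form $\sum_jv_jw\cdot X_j$ does not vanish on that subspace, so

$$\{T-\tau(\lambda)\}/\sqrt N\Rightarrow\mathcal N(0,\sigma^2),\qquad\sigma>0.\tag{A.1}$$

Every sequence has such a subsequence. Thus, uniformly in $\mathbf u$, we have $T=\tau(0)+O_P(\sqrt N)$ under $\mathbb P_{\mathbf u}$, and the atoms of $T$ tend to zero.

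### A.2 Marked Subjects

Mark a fixed number of subjects $s_1,\dots,s_\ell$ in column $j$, with $u_{s_a}\to u_a^*$. Let $\mathbf Z^*$ be their treatments. For $\mathbf i=(i_1,\dots,i_\ell)$, put $e(\mathbf i)=\sum_ae_{i_a}$ and $\pi^\lambda_{\mathbf i}=Q^\lambda(\mathbf Z^*=\mathbf i)$. Let $f$ be the $Q^\lambda$ mass function of the unmarked counts in column $j$. Then

$$\mathbb P_{\mathbf u}(\mathbf Z^*=\mathbf i\mid\text{table})=\frac{\pi^\lambda_{\mathbf i}f(Y_j-e(\mathbf i))}{\sum_{\mathbf i'}\pi^\lambda_{\mathbf i'}f(Y_j-e(\mathbf i'))}=\pi^\lambda_{\mathbf i}+O\Big(\frac{1+\|X\|}{\sqrt N}\Big).\tag{A.2}$$

The first equality holds because tilting by a function of the table does not change conditional laws given the table.

For the second, suppose $\|X\|/\sqrt N$ is below a small constant, since otherwise the claim is trivial. By the inverse function theorem, a tilt of column $j$ of size $O(\|X\|/\sqrt N)$ makes the realized $Y_j$ its mean. This changes $\pi^\lambda_{\mathbf i}$ by the same order. After the tilt, Lemma A.1 shows that the values $f(Y_j-e(\mathbf i))$ agree up to factors $1+O(N^{-1/2})$.

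Let $\mathbf u[\mathbf x]$ be $\mathbf u$ with the marked values replaced by $x_1,\dots,x_\ell$. Put $\omega(y)=(e^{\lambda y}-1)/\lambda$. At $\lambda=0$, this and similar expressions are read as limits.

**Proposition A.1.** *Let Condition 1 hold and let $\mathbf u$ be worst-case confounders. There are $\lambda\in[0,\Lambda]$, where $\Lambda=(\gamma\phi_I+\log I)/\epsilon$, a vector $\mu\in\mathbb R^I$, and numbers $\theta_N>0$ with the following properties. Put*

$$\psi_j(x)=\lambda^{-1}\log\sum_i\pi_i(x)e^{\lambda(v_jw_i-\mu_i)}.$$

*For any marked subjects in column $j$,*

$$G_N(\mathbf x):=\theta_N^{-1}\log\frac{\alpha(\mathbf u[\mathbf x])}{\alpha(\mathbf u)}\longrightarrow\sum_a\{\psi_j(x_a)-\psi_j(u^*_a)\}\tag{A.3}$$

*uniformly on $\Omega^\ell$, where $\Omega$ is a complex neighborhood of $[0,1]$. Moreover, for every $i$,*

$$\sum_j\int\pi_i(x)\,\omega\{v_jw_i-\mu_i-\psi_j(x)\}\,d\nu_j(x)=0.\tag{A.4}$$

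*Proof.* Let $R=\{T\ge c\}$ and $H=\exp\{\gamma\sum_a\phi_{Z_{s_a}}(x_a-u_{s_a})\}$. Then

$$\alpha(\mathbf u[\mathbf x])/\alpha(\mathbf u)=\mathbb E_{\mathbf u}(H\mid R)/\mathbb E_{\mathbf u}(H).\tag{A.5}$$

As a function of $\mathbf i$, the product $\pi^0_{\mathbf i}H$ is proportional to $\prod_a\pi_{i_a}(x_a)$. Take $\Omega$ convex and thin enough that the exponential sums below stay away from zero.

*Case 1: $\alpha(\mathbf u)\to1-\Phi(z)>0$.* Take $\lambda=0$. Choose $\mu$ so that the vectors $\eta^j=v_jw-\mu$ satisfy $\sum_jV_j\eta^j=0$. This is possible because $\sum_jV_j$ is invertible on vectors with sum zero, and the equation is (A.4).

The limit in (A.1) is $U=\sum_j\eta^j\cdot X_j$. Before conditioning, $U$ is uncorrelated with $\sum_jX_j$. Hence $\operatorname{Cov}(X_j,U)=V_j\eta^j$ also after conditioning, and

$$\mathbb E_{\mathbf u}X_j\to0,\qquad\mathbb E_{\mathbf u}(X_j\mid R)\to\kappa V_j\eta^j,\qquad\kappa=\frac{\Phi'(z)}{\sigma\{1-\Phi(z)\}}>0.$$

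For bounded $X$, Lemma A.1 sharpens (A.2) to

$$\pi^0_{\mathbf i}\Big[1+N^{-1/2}\Big\{e(\mathbf i)-\sum_a\pi(u^*_a)\Big\}\cdot V_j^{-1}X_j+o(N^{-1/2})\Big],$$

where $V_j$ is inverted on vectors with sum zero. The bound (A.2) and the exponential moments allow us to take expectations:

$$\sqrt N\{\mathbb P_{\mathbf u}(\mathbf Z^*=\mathbf i\mid R)-\mathbb P_{\mathbf u}(\mathbf Z^*=\mathbf i)\}=\kappa\,\pi^0_{\mathbf i}\sum_a\{\eta^j_{i_a}-\psi_j(u_a^*)\}+o(1).$$

Substitution in (A.5) gives (A.3) with $\theta_N=\kappa/\sqrt N$.

*Case 2: $\alpha(\mathbf u)\to0$.* By (A.1), $\{c-\tau(0)\}/\sqrt N\to\infty$. The probabilities $q_{si}=Q^\lambda(Z_s=i)$ maximize

$$\sum_{s,i}q_{si}(\gamma\phi_iu_s+\lambda v_{r_s}w_i-\log q_{si})$$

among stochastic matrices with the given margins. Comparison with an assignment attaining $T_{\max}$ gives $\tau(\Lambda)\ge T_{\max}-\epsilon N\ge c$. So $\tau(\lambda_N)=c$ for some $\lambda_N\in(0,\Lambda]$. Since $\tau'=O(N)$, we have $\lambda_N\sqrt N\to\infty$.

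Center $X$ under $Q^{\lambda_N}$. The density of $\mathbb P_{\mathbf u}(\cdot\mid R)$ relative to $\mathbb P^{\lambda_N}$ is proportional to $e^{-\lambda_N(T-c)}1_R$. By (A.1), the event $0\le T-c\le\sqrt N$ has $\mathbb P^{\lambda_N}$-probability bounded below. The density is therefore $O(e^{\lambda_N\sqrt N})$. For every $A>0$, Jensen's inequality gives

$$A\,\mathbb E_{\mathbf u}(\|X\|\mid R)\le\log\mathbb E_{\mathbf u}(e^{A\|X\|}\mid R)\le C'_A+\lambda_N\sqrt N .$$

Hence $\mathbb E_{\mathbf u}(\|X\|\mid R)=o(\lambda_N\sqrt N)$. Using (A.2) at $\lambda_N$ and at $0$,

$$\mathbb P_{\mathbf u}(\mathbf Z^*=\mathbf i\mid R)=\pi^{\lambda_N}_{\mathbf i}+o(\lambda_N),\qquad\mathbb P_{\mathbf u}(\mathbf Z^*=\mathbf i)=\pi^0_{\mathbf i}+o(\lambda_N).$$

Put $\mu=(\xi^0-\xi^{\lambda_N})/\lambda_N$, which is bounded, and define $\psi_j$ for now with these finite-$N$ quantities. Under $Q^{\lambda_N}$, a subject in column $j$ with value $x$ has probabilities

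$$\pi_i(x)\exp[\lambda_N\{v_jw_i-\mu_i-\psi_j(x)\}].$$

Thus (A.5) equals $\exp[\lambda_N\sum_a\{\psi_j(x_a)-\psi_j(u_{s_a})\}+o(\lambda_N)]$. This gives (A.3) with $\theta_N=\lambda_N$ and $\lambda=\lim\lambda_N$. Finally, $Q^{\lambda_N}$ and $Q^0$ have equal expected margins. Subtracting them and dividing by $N\lambda_N$ gives (A.4) in the limit. ∎

## Appendix B. Sign Patterns

Put $g^j_i=v_jw_i-\mu_i-\max_{[0,1]}\psi_j$, and subtract $\max_{[0,1]}\psi_j$ from $\psi_j$. Now $\psi_j\le0$ on $[0,1]$. Since $\mathbf u$ is a maximizer, (A.3) with $\ell=1$ shows that every limit of values in column $j$ is a zero of $\psi_j$. In particular, $\nu_j$ is supported on these zeros.

Laguerre's rule of signs (Pólya and Szegő, 1976, Part V, Problem 77) concerns a nonzero sum $\sum_ia_ie^{d_ix}$ with $d_1<\dots<d_I$. Its number of real zeros, counted with multiplicity, is at most the number of sign changes in $(a_i)$. Since $\omega(\psi_j(x))=\sum_i\pi_i(x)\omega(g_i^j)$, we obtain:

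$$\text{if }g^j\ne0,\text{ then }\psi_j\text{ has at most as many real zeros as }g^j\text{ has sign changes.}\tag{B.1}$$

Let $P_{ij}=\int\pi_i\,d\nu_j$, so that $\sum_jP_{ij}=m_i$. Equation (A.4) becomes $\sum_kP_{ik}\omega(g^k_i)=0$. Define $b_{jk}=b_{kj}$ by $g_i^k-g_i^j=(v_k-v_j)(w_i-b_{jk})$. The identity $\omega(y+y')=\omega(y)+e^{\lambda y}\omega(y')$ gives

$$m_ie^{-\lambda g_i^j}\omega(g^j_i)=-\Theta^j_i,\qquad\Theta_i^j:=\sum_{k\ne j}P_{ik}\,\omega\{(v_k-v_j)(w_i-b_{jk})\}.\tag{B.2}$$

So $g^j_i$ and $\Theta^j_i$ have opposite signs. Let $E^j_x$ denote an average over $i$ with weights proportional to $\pi_i(x)e^{\lambda g^j_i}$.

**Lemma B.1.**

*(a) If $j<k$, then $\psi_k'>\psi_j'$. Every zero of $\psi_j$ in $[0,1]$ is at most every zero of $\psi_k$ in $[0,1]$.*

*(b) If $x\in[0,1]$ is a zero of $\psi_j$, then $b_{jk}\ge E^j_xw$ for $k>j$, and $b_{jk}\le E^j_xw$ for $k<j$. In particular, $w_1<b_{jk}<w_I$.*

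*(c) If $g^J$ has at most two sign changes, then $1$ is the only zero of $\psi_J$, and $\psi_J'(1)>0$. Symmetrically, if $g^1$ has at most two, then $0$ is the only zero of $\psi_1$, and $\psi_1'(0)<0$.*

*Proof.* We have

$$\psi_k(x)-\psi_j(x)=\lambda^{-1}\log E^j_x\,e^{\lambda(v_k-v_j)(w-b_{jk})}.$$

For $k>j$, the derivative is a positive multiple of the covariance of two strictly increasing sequences. The difference is nonpositive at zeros of $\psi_j$ in $[0,1]$ and nonnegative at those of $\psi_k$. This proves (a). Jensen's inequality and $b_{jk}=b_{kj}$ give (b).

By (b) and (B.2), $g^J_1<0<g^J_I$, so the number of sign changes in (c) is one. Then $\psi_J$ has a single zero, where it crosses upward with positive derivative. That zero lies in $[0,1]$, where $\psi_J\le0$, so it is $1$. ∎

**Lemma B.2.** *If $I\ge3$, then $0$ and $1$ are not both zeros of $\psi_j$. In particular, $g^j\ne0$.*

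*Proof.* Suppose they are. By Lemma B.1(a), lower columns are supported at $0$ and higher columns at $1$. Hence

$$\Theta^j_i=\pi_i(1)K_+(w_i)-\pi_i(0)K_-(w_i),$$

where

$$K_+(t)=\sum_{k>j}n_k\omega\{(v_k-v_j)(t-b_{jk})\},\qquad K_-(t)=-\sum_{k<j}n_k\omega\{(v_k-v_j)(t-b_{jk})\}.$$

If $j\in\{1,J\}$, one sum is empty and the other is strictly increasing. Then $g^j$ is nonzero with at most one sign change, contradicting (B.1).

Otherwise, $K_+$ is increasing and convex, and $K_-$ is increasing and concave. By Lemma B.1(b), their roots satisfy $a_-\le E^j_0w<E^j_1w\le a_+$. On both half-lines outside $[a_-,a_+]$, the tangent-line inequalities give

$$\frac{K_-'(t)}{K_-(t)}\le\frac1{t-a_-}<\frac1{t-a_+}\le\frac{K_+'(t)}{K_+(t)}.$$

So $K_-/K_+$ is positive and decreasing on each half-line. In contrast, $\pi_i(1)/\pi_i(0)$ increases with $i$.

Suppose that $\Theta^j_{i'}\ge0$. Then $w_{i'}\notin[a_-,a_+]$. If $w_{i'}>a_+$, the two monotonicities give $\Theta^j_i>0$ for all $i>i'$. If $w_{i'}<a_-$, they give $\Theta^j_i>0$ for all $i<i'$. Hence there is no triple $i<i'<i''$ with $g^j_i\ge0$, $g^j_{i'}\le0$ and $g^j_{i''}\ge0$.

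Since $I\ge3$, this implies $g^j\ne0$. By (B.1), $g^j$ has at least two sign changes, so its pattern must be $(-,+,-)$. Then $0$ and $1$ are the only zeros of $\psi_j$, both are simple, and $\psi_j$ is negative near $\pm\infty$. Thus $\psi_j>0$ on $(0,1)$, a contradiction. ∎

**Lemma B.3.** *There is $\gamma_0(I,J,\epsilon)>0$ such that, if $\gamma\le\gamma_0$, every $g^j$ has at most two sign changes.*

*Proof.* Otherwise, take a sequence of these limiting configurations with $\gamma\to0$ in which $g^j$ has at least three sign changes. We may assume that the doses, scores, $m_i$, $n_k$, $b_{jk}$ and $\lambda$ converge, and that

$$\Theta^j_i<0,\qquad\Theta^j_{i'}>0,\qquad\Theta^j_{i''}<0\tag{B.3}$$

for a fixed triple $i<i'<i''$.

Center $\phi$ and $w$ with weights $m_i$, and center $v$ with weights $n_k$. Let $\bar u_k$ be the mean of $\nu_k/n_k$, and let $\bar u=\sum_kn_k\bar u_k$. Expanding $\pi_i$ about $\bar u$ and using $\sum_kP_{ik}=m_i$ gives

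$$P_{ik}/m_i=n_k\{1+\gamma(\bar u_k-\bar u)\phi_i+O(\gamma^2)\}.$$

If $\lambda$ has a positive limit, then $\Theta^j_i/m_i$ converges to a strictly convex function of $w_i$. This contradicts (B.3).

Suppose instead that $\delta=\gamma+\lambda\to0$. The $g^k$ are bounded, because their differences are bounded and $\sum_kP_{ik}\omega(g_i^k)=0$. So $E^k_xw=O(\delta)$, and Lemma B.1(b) gives $b_{jk}=O(\delta)$. Therefore

$$\Theta^j_i/m_i=-v_jw_i+\gamma\beta\,\phi_iw_i+\lambda\beta_jw_i^2-C_j+O(\delta^2),$$

where $C_j=O(\delta)$, $\beta=\sum_kn_k(\bar u_k-\bar u)v_k$ and $\beta_j=\frac12\sum_kn_k(v_k-v_j)^2$.

If $|v_j|/\delta\to\infty$, this sequence is eventually strictly monotone in $i$, which excludes (B.3). The same observation applies to columns $1$ and $J$. Lemma B.1(c) then gives $\bar u_1=0$ and $\bar u_J=1$. With Lemma B.1(a), this yields $\beta\ge n_1n_J(v_J-v_1)$.

In the remaining case, along a subsequence,

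$$\Theta^j_i/(m_i\delta)\to w_ih_i-C,$$

where $h$ is strictly increasing, being a nonzero nonnegative combination of $\phi$ and $w$ plus a constant. By (B.2), $g^j_i=-\Theta_i^j/m_i+O(\delta^2)$. Since $\psi_j$ has a zero in $[0,1]$, we have $\sum_im_ig^j_i=O(\delta^2)$. Hence $C=\sum_im_iw_ih_i>0$.

Now (B.3) gives $w_{i'}h_{i'}\ge C$, so the two factors have the same sign. If they are positive, then $w_{i''}h_{i''}>C$. If they are negative, then $w_ih_i>C$. Both conclusions contradict (B.3). ∎

## Appendix C. Proofs of Theorems 1 and 2 and the Corollaries

If an assertion about worst-case confounders fails for arbitrarily large $N$, take a sequence of counterexamples and apply Appendices A and B. The functions $G_N$ are symmetric and holomorphic, so their derivatives also converge. At a maximizer, $\partial\alpha/\partial u_s\ge0$ when $u_s>0$, and $\partial\alpha/\partial u_s\le0$ when $u_s<1$.

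### C.1 Proof of Theorem 2(i)

Suppose $r_s=j<k=r_{s'}$ and $u_s>u_{s'}$. By Lemma B.1(a), the two values have the same limit $a$. The first-order conditions give $\psi_j'(a)\ge0\ge\psi_k'(a)$, contradicting the same lemma. ∎

### C.2 Proof of Theorem 2(ii)

Lemma B.2 shows that no column contains both endpoints. Suppose column $j$ contains $\ell$ distinct values in $(0,1)$, and mark one subject at each. We show that $\psi_j$ has at least $2\ell$ zeros, counted with multiplicity. Then (B.1) gives $2\ell\le I-1$.

Regard $G_N$ as a function of the coefficients of the monic polynomial with roots $x_1,\dots,x_\ell$. It is continuous, and holomorphic wherever the roots are distinct. By Riemann's extension theorem, it is holomorphic on all polynomials with roots in $\Omega$. The convergence in (A.3) therefore includes derivatives in these coordinates.

The polynomial $B_N$ of the marked values has simple roots in $(0,1)$, and so do nearby real polynomials. Thus the gradient vanishes at $B_N$, and the Hessian is negative semidefinite. Both facts pass to $B=\lim B_N$ and the limit function $\Psi(B)=\sum_{B(x)=0}\psi_j(x)$, where roots are counted with multiplicity. For $\deg A<\ell$, the argument principle and integration by parts give

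$$\Psi(B+tA)=\Psi(B)-\frac t{2\pi\mathrm i}\oint\psi_j'\frac AB+\frac{t^2}{4\pi\mathrm i}\oint\psi_j'\frac{A^2}{B^2}+O(t^3).$$

Let $a$ be a root of $B$ of multiplicity $\rho$. Choose $A/B=q(x)/(x-a)^\rho$, where $q$ is real and $\deg q<\rho$. Then

$$\operatorname{Res}_a\frac{\psi_j'q}{(x-a)^\rho}=0,\qquad\operatorname{Res}_a\frac{\psi_j'q^2}{(x-a)^{2\rho}}\le0.$$

Write $\psi_j'=\sum_{n\ge d}f_n(x-a)^n$ with $f_d\ne0$. The first condition gives $d\ge\rho$.

If $d\le2\rho-2$, take $q=(x-a)^{2\rho-1-d}+\eta$ with $\eta$ real. The second residue is then $2\eta f_d+\eta^2f_{2\rho-1}$, which is positive for a suitable small $\eta$. Hence $d\ge2\rho-1$. Since $\psi_j(a)=0$, the zero of $\psi_j$ at $a$ has multiplicity at least $2\rho$. Summing over the roots of $B$ proves the claim. ∎

### C.3 Proofs of Theorems 1 and 2(iii)

Every $g^j$ has at most two sign changes, trivially when $I=3$ and by Lemma B.3 when $\gamma\le\gamma_0$. So each $\psi_j$ has at most two zeros, counted with multiplicity. Suppose two subjects in column $j$ have values $x_N<x_N'$, and mark them.

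If the limits differ, Lemma B.2 places one of them in $(0,1)$. That zero is at least double, because $\psi_j\le0$ on $[0,1]$. This gives three zeros.

Suppose the limits equal $a$. At $(x_N,x'_N)$ we have $\partial_1G_N\le0\le\partial_2G_N$, so $\psi_j'(a)=0$. By symmetry, with $\Delta=x_N'-x_N$,

$$0\le\frac{(\partial_2G_N-\partial_1G_N)(x_N,x'_N)}{\Delta}=\int_0^1(\partial_{11}-\partial_{12})G_N(x_N+t\Delta,\,x_N'-t\Delta)\,dt\longrightarrow\psi_j''(a).$$

Since $\psi_j\le0$ on at least one side of $a$, it follows that $\psi_j''(a)=0$. This again gives three zeros. Both cases are impossible, so ties are kept.

By Lemma B.1(c), the value in column $J$ tends to $1$, and $\psi_J'(1)>0$. The first-order condition forces that value to equal $1$ eventually. Column $1$ is symmetric, and Theorem 2(i) gives the ordering. Finally, a table $\mathbf t$ arises from $\prod_jN_{\cdot j}!/\prod_{i,j}t_{ij}!$ assignments, which yields (1). ∎

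### C.4 Proofs of the Corollaries

*Corollary 1.* The right-hand side of (1) never exceeds $\overline p(c)$. Conversely, suppose $\overline p(c)>\alpha_0$. The jumps of $\overline p$ tend to zero by Appendix A.1, so some $c'\ge c$ has $\alpha_0<\overline p(c')\le(1+\alpha_0)/2$. Then $c'\le\max_{\mathbf u}\tau(0)+O(\sqrt N)$.

Every expected cell count under $Q^0$ is of order $N$, so $T_{\max}-\tau(0)$ is also of order $N$. Thus $c'$ satisfies Condition 1(b) with a smaller fixed $\epsilon$. By Theorem 1, the right-hand side of (1) exceeds $\alpha_0$ at $c'$, and hence at $c$. ∎

*Corollary 2.* Appendix A does not require distinct doses, and only Case 1 occurs, so $\lambda=0$. Within a group of levels sharing a dose, $\pi_i(x)$ and $P_{ij}$ are proportional to $m_i$. Merge each group, replacing $w_i$ and $g_i^j$ by their $m_i$-weighted averages. This preserves $\psi_j$, the $b_{jk}$, and the equations $\sum_kP_{ik}g_i^k=0$. The remaining proofs apply to the resulting $L$ levels. ∎

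*Corollary 3.* If $u_s=y_{r_s}$, then $\tau(0)/N=\sum w_iv_jP_{ij}(\mathbf y)+o_P(1)$ uniformly in $\mathbf y$. Combine this with the uniform bound $T=\tau(0)+O_P(\sqrt N)$ and Corollary 1. ∎

## Appendix D. Examples in Which Ties Are Broken

### D.1 Proof of Theorem 3

First let $I=4$. Take treatment margins $k(3,3,642,1)$, outcome margins $k(1,32,616)$, and scores

$$w=(0,1,2,e^\gamma),\qquad v=(-1,0,e^{-\gamma}).$$

Let $t_{ij}$ be the expected counts under $Q^0$, divided by $k$. Since $t_{41}+t_{42}+t_{43}=1$,

$$\mathcal L:=1-\tau(0)/k=t_{21}+t_{42}+2t_{31}+(1+e^\gamma)t_{41}+O(e^{-\gamma}).$$

For two blocks $a,b$ of subjects with constant values $y_a,y_b$, the expected counts satisfy

$$t_{i'b}/t_{ib}=(t_{i'a}/t_{ia})\,e^{\gamma(i'-i)(y_b-y_a)}.\tag{D.1}$$

We compare values of $\mathcal L$, which do not depend on $k$, as $\gamma\to\infty$.

*Confounders that keep ties.* Suppose $u_s=y_{r_s}$ and $\mathcal L\le Ce^{-\gamma/2}$ for a constant $C$. Then $t_{11}\to1$, $t_{43}\to1$ and $t_{42}\to0$, while $t_{32}\ge642-616-1=25$. By (D.1), $\gamma(y_3-y_2)\to\infty$, and hence $t_{13},t_{23}\to0$. The three columns therefore converge to

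$$(1,0,0,0),\qquad(2,3,27,0),\qquad(0,0,615,1).$$

Using (D.1) twice and $y_3-y_1\le1$,

$$t_{21}t_{42}=\frac{t_{11}t_{22}}{t_{12}}\cdot\frac{t_{32}t_{43}}{t_{33}}\,e^{-\gamma(y_3-y_1)}\ge\Big\{\frac{27}{410}+o(1)\Big\}e^{-\gamma}.$$

So $\mathcal L\ge\{2\sqrt{27/410}+o(1)\}e^{-\gamma/2}$, uniformly over confounders that keep ties.

*A confounder that breaks a tie.* Put column 1 at $0$ and column 2 at $y=1/2+a/\gamma$, for a constant $a$. Put $123k$ subjects of column 3 at $y+(\log2)/\gamma$, and the other $493k$ at $1$.

If $\gamma(y_b-y_{b'})\to\infty$, then (D.1) gives $t_{i'b'}t_{ib}\to0$ for $i<i'$. Together with the margins, this forces the first block to $(1,0,0,0)$ and the last to $(0,0,492,1)$.

In the limit, the middle blocks share the remaining margins $(2,3,150)$, with ratios proportional to $(1,2,4)$. The unique solution with totals $32$ and $123$ is

$$(1,1,30,0),\qquad(1,2,120,0).$$

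By (D.1),

$$t_{21}\sim e^{-a}e^{-\gamma/2},\qquad t_{42}\sim\frac{30}{492}\,e^{a}e^{-\gamma/2},\qquad t_{31}=O(e^{-\gamma}),\qquad t_{41}=O(e^{-2\gamma}).$$

Since $30/492=25/410$, the best $a$ gives $\mathcal L\sim2\sqrt{25/410}\,e^{-\gamma/2}$.

*Conclusion.* Fix a large $\gamma$. The second confounder's $\tau(0)$ exceeds that of every confounder keeping ties by a positive multiple of $N$.

For $I>4$, move a small fraction $\eta$ of the third treatment margin to new levels with fixed, larger scores. Each subject has probability $O(\eta)$ of receiving a new level. Thus $\tau(0)/N$ changes by $O(\eta)$ uniformly in $\mathbf u$, and the gap persists.

Let $k\to\infty$ and choose $c$ with $\overline p(c)\to1/2$. As in Appendix C.4, this is possible and Condition 1(b) holds. Then $c\ge\max_{\mathbf u}\tau(0)-O(\sqrt N)$. So $\alpha(\mathbf u)\to0$ uniformly over confounders that keep ties. ∎

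### D.2 Two Doses

Take $\phi=w=(0,1)$, $v=(-1,0,1)$, three equal columns, and half of the subjects treated. Choose $c$ with $\overline p(c)\to1/2$. For every $\mathbf u$,

$$\tau(0)\le\tfrac N3\{\pi_2(1)-\pi_2(0)\}.$$

The logits of $\pi_2(1)$ and $\pi_2(0)$ differ by $\gamma$, so their difference is largest exactly when $\pi_2(0)+\pi_2(1)=1$. This bound is attained by putting column 1 at $0$, column 3 at $1$, and half of column 2 at each endpoint.

By (A.1), worst-case confounders attain the bound up to $O(\sqrt N)$. Hence the mean treatment probability in column 2 tends to $1/2$. A binary worst-case confounder exists (Rosenbaum and Krieger, 1990), and it must divide column 2 asymptotically in half.

### D.3 Three Doses in a Small Table

Take $\phi=w=(0,1,2)$, $v=(-1,0,1)$, treatment margins $(2,1,1)$, outcome margins $(1,2,1)$ and $c=1$. Put $\Gamma=e^\gamma$, and let $(b,x,y,t)$ be the values of $\Gamma^{u_s}$ in order of outcome. Listing the twelve assignments gives

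$$\frac{\alpha}{1-\alpha}=\frac{t(x^2+y^2)+t^2(x+y+b)}{xy(x+y)+b(x^2+y^2)+b^2(x+y+t)}.$$

If $x=y$, the denominator is at least each of $2x^3$, $b^2t$ and $xt^{2/3}$, so the odds are at most $4\Gamma^{4/3}$. At $(1,1,\Gamma^{1/2},\Gamma)$, they are at least $\Gamma^{3/2}/7$. For large $\Gamma$, every worst-case confounder therefore breaks the tie.
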